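\documentclass[a4paper,12pt]{article}
\usepackage[round,comma]{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Xn}{\mathbb{X}_n}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{The breakdown threshold of nearest neighbor spectral clustering with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule

\begin{abstract}
\footnotesize\noindent
Spectral clustering on the symmetric $k$-nearest neighbor graph is a standard method for clusters with a low-dimensional structure. We determine when it withstands diffuse outliers. If the clusters are $d$-dimensional manifolds in $[0,1]^D$ and the proportion of outliers is fixed, the method is consistent for all positive continuous densities if and only if
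\[
\frac1d+\frac1{D-d}<\frac12 .
\]
This holds for every $k$ with $(\log n)^3\ll k\ll n$. The condition excludes curves, surfaces and all ambient dimensions $D\le 8$. We also obtain the critical number of outliers when their proportion vanishes. For generic densities on surfaces in dimension $D\ge5$, any number of outliers much larger than $k$ makes the eigenvectors collapse. The failure is created by the symmetrization of the graph: the sink components of the directed graph recover the clusters, and their number, for every $d<D$.

\medskip\noindent
{\bf Keywords:} Spectral clustering, Outliers, Nearest neighbor graph, Homogenization.\\
{\bf AMS Subject Classification:} 62H30, 62G20, 62G35
\end{abstract}

\hrule

\section{Introduction}

Clustering divides a sample into homogeneous groups without the help of labels \citep{har75}. When the groups are curved and of low dimension, methods based on centers are of little use, and one turns to methods based on a neighborhood graph. The two main ones are single linkage and spectral clustering \citep{shimalik,njw}. The former has a reputation for being fragile in the presence of outliers, and the latter is often preferred for this reason. It is commonly run on the symmetric $k$-nearest neighbor graph, which \citet{lux07} recommends as a first choice.

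We work in the model of \citet{kpr22}, where separated low-dimensional clusters are mixed with outliers that have a bounded density in the ambient space. These authors cut the single linkage dendrogram where the $M$-th largest cluster is largest, $M$ being the number of groups. Under a balance condition, they prove that this procedure, called OSL, tolerates a fixed proportion of outliers whenever the dimension $d$ of the clusters is smaller than the ambient dimension $D$. They regard spectral clustering as its main competitor, and compare the two by simulation. This raises the question of whether spectral clustering has the same guarantee.

The existing theory does not settle it. Without outliers, the graph Laplacian converges to a weighted Laplace--Beltrami operator: see \citet{gts18} and, for nearest neighbor graphs, \citet{ting} and \citet{cgt22}. With outliers, \citet{mhl09}, \citet{ac11}, \citet{acl11} and \citet{lmm20} obtain guarantees for graph-based methods by first discarding points of low estimated density. \citet{chenglanda} prove the robustness of a bi-stochastically normalized kernel to high-dimensional outlier noise. Unions of manifolds of different dimensions are studied by \citet{ghl23} and \citet{bs25}, for graphs with a common bandwidth. In a nearest neighbor graph, clusters and outliers have bandwidths of different orders, and the phenomenon studied here comes from the layer in which these two scales meet.

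We find the exact order of contamination at which the unmodified algorithm breaks down, for all $1\le d<D$. Below this level it is consistent, with no denoising step and no balance condition. At or above it, it loses an entire cluster for a dense set of densities, and in several regimes for generic densities or for all of them. For a fixed proportion of outliers, however small, the dividing line is $1/d+1/(D-d)=1/2$. On curves and surfaces, a properly cut single linkage is therefore more robust than nearest neighbor spectral clustering.

The main analytic step is to show that the outliers add a term of order zero to the Laplacian of the clusters. This term is an analogue of the ``strange term'' of \citet{cm82} for perforated domains, and we borrow from that theory the method of oscillating test functions.

Section~\ref{sec:framework} presents the model. Section~\ref{sec:algo} describes the algorithm, explains how outliers act on it, and proposes a remedy. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

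\section{Mathematical framework}\label{sec:framework}

\subsection{Generative model}

The sample $\Xn$ consists of $n$ independent points of $Q=[0,1]^D$ with law
\[
\prob=\eps\prob_0+(1-\eps)\sum_{i=1}^M\gamma_i\prob_i ,
\]
where $M\ge2$ and the weights $\gamma_i>0$ sum to one. We denote by $S_i$ the support of $\prob_i$ and put $S=\bigcup_iS_i$. The \emph{clusters} are the sets $I_i=\Xn\cap S_i$. The points of $I=\bigcup_iI_i$ are the \emph{inliers}, and those of $O=\Xn\setminus I$ are the \emph{outliers}. Only $\eps$ and the number $k$ of neighbors depend on $n$.

\subsection{Assumptions}

\begin{description}
\item[(A1)] The sets $S_1,\dots,S_M$ are disjoint, compact, connected, smooth submanifolds of $(0,1)^D$, without boundary and of the same dimension $d\in\{1,\dots,D-1\}$.
\end{description}
We write $q=D-d$ for the codimension. Integrals over $S$ are taken with respect to the Hausdorff measure $\cH^d$.

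\begin{description}
\item[(A2)] The law $\sum_i\gamma_i\prob_i$ has a continuous positive density $f$ on $S$, and $\prob_0$ has a continuous positive Lebesgue density $g$ on $Q$.
\end{description}
These two assumptions imply assumptions (A1)--(A5) of \citet{kpr22}. Outliers may fall arbitrarily close to the clusters.

\begin{description}
\item[(A3)] We have $\sup_n\eps<1$, $k/(\log n)^3\to\infty$ and $n\eps/k\to\infty$.
\end{description}
The last condition says that there are many more outliers than neighbors. It implies $k=o(n)$.

\subsection{Clustering risk}

The proportion of points misclassified by groups $\cX_1,\dots,\cX_M$ is
\[
L_n=\min_{\sigma}\frac1n\sum_{i=1}^M|I_i\setminus\cX_{\sigma(i)}|,
\]
where $\sigma$ runs over the permutations of $\{1,\dots,M\}$. The assignment of the outliers plays no role. The clustering risk of \citet{kpr22} is $\mathcal R_n=\prob(L_n>0)$. We call a procedure \emph{consistent} if $L_n\to0$ in probability, which is weaker than $\mathcal R_n\to0$. If one group has fewer than $\eta n$ points, then
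\begin{equation}\label{eq:loss}
L_n\ge(1-\eps)\min_i\gamma_i-\eta-o_{\prob}(1).
\end{equation}

\section{Spectral clustering with outliers}\label{sec:algo}

\subsection{The nearest neighbor algorithm}

Let $N(x)$ be the set of the $k$ nearest neighbors of $x$ in $\Xn\setminus\{x\}$, ties being broken by index. Let $R(x)$ be the distance from $x$ to the farthest of them. Fix $\theta\in(0,1]$. The weight $W_{xy}$ is $1$ if both relations $y\in N(x)$ and $x\in N(y)$ hold, $\theta$ if exactly one holds, and $0$ otherwise. The usual symmetric graph is the case $\theta=1$. Averaging the adjacency matrix with its transpose gives $\theta=1/2$. We set
\[
\cE(u,v)=\frac1{nk}\sum_{\{x,y\}}W_{xy}\,(u(x)-u(y))(v(x)-v(y)),\qquad \cE(u)=\cE(u,u).
\]

Let $\pi$ be either the uniform probability on $\Xn$, or the probability proportional to the degrees $\sum_yW_{xy}$. These choices give the unnormalized algorithm and that of \citet{shimalik}, and our results hold for both. Let $0=\lambda_1\le\lambda_2\le\cdots$ and $u_1=1,u_2,\dots$ be the eigenvalues and $\pi$-orthonormal eigenvectors, so that $\cE(u_j,\cdot)=\lambda_j\langle u_j,\cdot\rangle_\pi$. Put $U=(u_2,\dots,u_M)$. \emph{Spectral clustering} returns a partition $\cX_1,\dots,\cX_M$ of $\Xn$ that minimizes the $M$-means criterion
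\[
\frac1n\sum_{l=1}^M\sum_{x\in\cX_l}|U(x)-\overline U_l|^2,
\]
where $\overline U_l$ is the mean of $U$ over $\cX_l$.

\subsection{The effect of outliers}

The neighborhoods of inliers and of typical outliers have radii of respective orders
\[
h=\Big(\frac kn\Big)^{1/d}\quad\text{and}\quad\rho=\Big(\frac k{n\eps}\Big)^{1/D}.
\]
The outliers within distance $\rho$ of $S$ form a fraction of the sample of order
\[
\mu=\eps\rho^q=(h/\rho)^d .
\]
Under \textbf{(A3)}, $h\ll\rho\ll1$. We define the \emph{escape rate}
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}\eps\rho^q&\text{if }q\ge3,\\ \eps\rho^2/\log(1/\rho)&\text{if }q=2,\\ \eps\rho^2&\text{if }q=1.\end{cases}
\end{equation}

Here is an informal explanation. An outlier at distance $\rho/10$ from $S$ is far from the clusters on their own scale, and no inlier chooses it as a neighbor. It nevertheless chooses most of its own neighbors in a cluster. After symmetrization, these edges become exits for the random walk on the graph, which takes one at rate $\mu$. If $q\ge3$, the walk then has a positive chance of getting away. If $q\le2$, it usually returns, and this accounts for the smaller values in~\eqref{eq:kappa}. Inside a cluster the walk mixes at rate $h^2$. The cluster should thus be visible in the spectrum when $\kappa\ll h^2$.

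\subsection{A directed algorithm}

This suggests keeping the orientation of the edges. Consider the graph with an arrow from $x$ to each point of $N(x)$. A \emph{sink} is a strongly connected component that no arrow leaves. The \emph{directed algorithm} returns the sinks as groups. It does not need $M$, and it runs in time $O(nk)$ once the neighbors are known. Closed classes of a directed graph were used for outlier detection by \citet{yrv17}, in the setting of sparse representations in a union of subspaces.

\section{Main results}\label{sec:main}

Our first theorem shows that the comparison of $\kappa$ with $h^2$ is the right criterion in all dimensions.

\begin{theorem}\label{thm:threshold}
Assume {\bf (A1)}--{\bf (A3)}.
\begin{enumerate}
\item[(i)] If $\kappa/h^2\to0$, then spectral clustering is consistent.
\item[(ii)] Suppose that $\liminf\kappa/h^2>0$, and let $\eta>0$. There is a continuous positive density $\tilde f$ on $S$, independent of $n$, with $\int_S|\tilde f-f|\le\eta$ and with the following property. When $f$ is replaced by $\tilde f$, spectral clustering returns a group of fewer than $\eta n$ points with probability tending to one.
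\item[(iii)] Let $d\ge2$. There are constants $c,C>0$ such that $c\kappa\le\lambda_2\le\lambda_M\le C\kappa$ with probability tending to one. If $\liminf\kappa/h^2>0$, the same holds with $\lambda_M$ replaced by $\lambda_j$, for any fixed $j\ge2$.
\end{enumerate}
\end{theorem}

Without outliers, the nonzero eigenvalues of fixed index are of order $h^2$ \citep{cgt22}. By (iii), no such eigenvalue remains when $d\ge2$ and $\kappa\gg h^2$, whatever the densities. The result therefore also concerns the use of this graph for manifold learning.

Part (ii) perturbs the density. The next theorem gives two regimes in which no perturbation is needed. We write $\|u\|_1=n^{-1}\sum_x|u(x)|$ and define on $S$ the function
\[
V=g^{d/D}/f .
\]

\begin{theorem}\label{thm:collapse}
Assume {\bf (A1)}--{\bf (A3)} and one of the following conditions:
\begin{enumerate}
\item[(a)] $d\ge2$, $q\ge3$, $\kappa/h^2\to\infty$, and $\cH^d(\{V=\min V\})=0$;
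\item[(b)] $d=1$, $D\ge3$ and $k\le n^{1/4}$.
\end{enumerate}
Then, in probability,
\[
\max_{2\le j\le M}\|u_j\|_1\to0\qquad\text{and}\qquad\frac1n\min_{l}|\cX_l|\to0 .
\]
In particular, spectral clustering is not consistent and $\mathcal R_n\to1$.
\end{theorem}

The eigenvectors have unit norm in $L^2(\pi)$. The first limit thus says that they concentrate on $o(n)$ points, and that $U$ sends the rest of the sample to a vanishing neighborhood of the origin. The proof identifies $V$, up to a constant, as the local escape rate. For uniform outliers, the last condition in (a) only asks that $f$ have no plateau at its maximum. In case (b) there is no condition on the curves or the densities.

For $q\ge3$, a direct computation gives
\begin{equation}\label{eq:ratio}
\frac\kappa{h^2}=\eps^{d/D}\Big(\frac kn\Big)^{1-\frac dD-\frac2d}=\Big(\frac{n\eps}{N^*}\Big)^{d/D},
\qquad N^*=k\Big(\frac nk\Big)^{D(d-2)/d^2}.
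\end{equation}
The exponent of $k/n$ is positive if and only if $1/d+1/q<1/2$. For $q\le2$ and fixed $\eps$ we have $\kappa/h^2\to\infty$, because $h^2=\rho^2\mu^{2/d}\le\rho^{2+2/d}$. Together with~\eqref{eq:loss}, this yields two corollaries.

\begin{corollary}\label{cor:fixed}
Fix $\eps\in(0,1)$, supports satisfying {\bf (A1)}, and a continuous positive density $g$. Let $(\log n)^3\ll k\ll n$. Spectral clustering is consistent for every continuous positive density $f$ if and only if
\[
\frac1d+\frac1{D-d}<\frac12 .
\]
\end{corollary}

The condition involves neither $k$, nor $\eps$, nor the distance between the clusters. It fails if $d\le2$, if $q\le2$, or if $D\le8$. By comparison, the risk of OSL tends to zero for all $d<D$, provided that the weights are balanced and $\eps$ is below a constant \citep[Corollary~1]{kpr22}.

\begin{corollary}\label{cor:number}
Assume {\bf (A1)}--{\bf (A3)}, with $d\ge2$ and $q\ge3$. Spectral clustering is consistent if $n\eps\ll N^*$. It is inconsistent if $n\eps\gg N^*$ and $V$ attains its minimum on a null set.
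\end{corollary}

For surfaces, $N^*=k$. With $k\sim(\log n)^4$, for instance, $(\log n)^5$ random outliers among $n$ points are enough to lose a cluster.

Finally, we show that the information is still present before symmetrization. The argument is elementary and allows fractal clusters of different dimensions.

\begin{theorem}\label{thm:directed}
Let the supports $S_i\subset Q$ be disjoint and connected. Suppose that
\[
c\delta^{d_i}\le\prob_i(B(x,\delta))\le C\delta^{d_i}\qquad(x\in S_i,\ 0<\delta\le1),
\]
where $0<d_i\le d<D$, and that $\prob_0$ has a density bounded away from $0$ and $\infty$ on $Q$. Assume that $k/\log n\to\infty$ and that $n(1-\eps)\ge k\,n^{d/D+\alpha}$ for some $\alpha>0$. Then, for every $B>0$, with probability $1-O(n^{-B})$ there are exactly $M$ sinks and each contains exactly one cluster.
\end{theorem}

Here $\eps$ may tend to one. A comparable tolerance was obtained by \citet{ac11} by thresholding degrees in a graph with a fixed bandwidth.

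\begin{rem}
Theorem~\ref{thm:threshold}(i) gives a vanishing proportion of errors; we do not prove that $\mathcal R_n\to0$. Our results concern the exact minimizer of the $M$-means criterion. They do not cover the row normalization of \citet{njw}, nor the Gaussian kernel with a global bandwidth used in the simulations of \citet{kpr22}.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Technical lemmas}

We assume \textbf{(A1)}--\textbf{(A3)} throughout this subsection. The letters $c,C$ denote positive constants independent of $n$, and statements are meant for $n$ large. For $Y\subseteq\Xn$ we put $\|u\|_Y^2=n^{-1}\sum_{x\in Y}u(x)^2$, and $\cE_Y$ is the form $\cE$ restricted to the edges inside $Y$. We will use the relations
\begin{equation}\label{eq:rel}
h^d=\eps\rho^D=k/n,\qquad \mu\rho\le\kappa\le\min(\mu,\eps\rho^2).
\end{equation}
Since $\mu\rho/h^2=h^{d-2}\rho^{1-d}$, they show that $\kappa/h^2\to\infty$ whenever $d\le2$.

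\paragraph{Geometry.} Let $t(y)$ be the distance from $y$ to $S$. Fix $t_0>0$ so small that $\{t\le2t_0\}$ is a tubular neighborhood of $S$ inside $(0,1)^D$, and let $p(y)\in S$ be the projection of a point $y$ of this tube. With $\omega_j$ the volume of the unit ball of $\R^j$, put
\[
r(z)=\rho\,(\omega_Dg(z))^{-1/D},\qquad\tau(y)=t(y)/r(p(y)).
\]
Define the constants $c_0,C_0$ by $c_0\rho=\frac14\min r$ and $C_0\rho=2\max r$. Let $O^+$ be the set of outliers with $t\ge c_0\rho$. A \emph{port} is an outlier with $c_0\rho\le t<2c_0\rho$. Finally, let
\[
\ell=\rho k^{-1/d},\qquad s=\max(h,\ell K^{1/d}),\qquad
K=\begin{cases}\sqrt{k/\log n}&\text{if }d\ge2,\\ \sqrt{\log(1/\ell)}&\text{if }d=1.\end{cases}
\]
Then $n\mu=\ell^{-d}$ and $s=o(\rho)$. The \emph{cells} are the Voronoi cells in $S$ of a maximal $s$-separated subset of $S$. A cell $A$, with center $z_A$, has diameter at most $2s$ and measure of order $s^d$. An outlier $y$ is \emph{above} $A$ if $p(y)\in A$.

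\paragraph{Counts.} We use three facts about the sample.

First, for every $B>0$, with probability $1-O(n^{-B})$, the number $Z$ of inliers, or of outliers, in any ball satisfies
\begin{equation}\label{eq:vc}
|Z-\esp Z|\le C\big(\sqrt{\esp Z\,\log n}+\log n\big).
\end{equation}
This is the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl05}. Bernstein's inequality gives the same bound for any deterministic family of polynomially many sets, such as the cells and the grids below. Hence counts with mean $\gg\log n$ are uniformly equivalent to their means, and counts with mean $o(k)$ are $o(k)$.

Second, for fixed $0\le\alpha<\alpha'$, the number of outliers above a cell with $\alpha\rho\le t<\alpha'\rho$ has a mean of order $n\mu s^d\ge K$. If $d\ge2$, then $K\gg\log n$ and these counts are uniformly equivalent to their means. We call a cell \emph{good} if the number of ports above it (on each side of $S$, when $q=1$) is at least half its mean, and the number of outliers above it with $t\le C_0\rho$ is at most twice its mean. If $d\ge2$, all cells are good. If $d=1$, the proportion of good cells tends to one in probability, by the inequalities of Chebyshev and Markov.

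Third, let $d=1$ and $L=c\,\ell\log(1/\ell)$ with $c$ small. With probability tending to one, there are $M$ disjoint arcs of length $L$ with no outlier above them at height $t\le C_0\rho$. Indeed, $S$ contains a number of order $1/L$ of disjoint arcs, and each is empty in this sense with probability at least $e^{-CL/\ell}\ge\sqrt\ell$. These events are pairwise negatively correlated and $\sqrt\ell/L\to\infty$, so Chebyshev's inequality applies.

Only countably many such statements are needed. To prove a convergence in probability it is enough to prove it along a subsequence of any given subsequence. We may therefore assume that all these statements hold almost surely for large $n$, and that $\eps\to\eps_0\in[0,1)$. The proofs of Theorems~\ref{thm:threshold} and~\ref{thm:collapse} are then deterministic.

\begin{lemma}\label{lem:graph}
The following estimates hold uniformly.
\begin{enumerate}
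\item[(i)] For $x\in I$, $R(x)=(1+o(1))\,h\,((1-\eps)\omega_df(x))^{-1/d}$.
\item[(ii)] For $y\in O$, $\min(t(y),c\rho)\le R(y)\le C\rho$. If $t(y)=O(\rho)$, then
\[
\frac{R(y)}{r(p(y))}=\min(\tau(y),1)+o(1),\qquad\frac{|N(y)\cap I|}k=(1-\tau(y)^D)_++o(1).
\]
In particular, $|N(y)\cap I|\ge k/2$ if $t(y)<2c_0\rho$.
\item[(iii)] There is $C_1\ge1$ such that, if $x\in I$ and $y\in O$ are adjacent, then $t(y)\le C_0\rho$ and $|x-p(y)|\le C_1h$. If $y\in N(x)$, then $t(y)\le C_1h$.
\item[(iv)] The degrees lie between $\theta k$ and $Ck$, and $c\le n\pi(x)\le C$, with constants depending only on $D$ and $\theta$. Moreover $\sum_x|\pi(x)-1/n|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A ball of radius $O(h)$ contains $o(k)$ outliers, so (i) follows from~\eqref{eq:vc}. So does the first statement of (ii). Let $t(y)=O(\rho)$. For bounded $\alpha$, the ball $B(y,\alpha r(p(y)))$ contains $k(\alpha^D+o(1))$ outliers. There is no inlier at distance less than $t(y)$ from $y$, and there are more than $k$ within distance $t(y)+Ch=t(y)+o(\rho)$. This gives the estimate of $R(y)$. It follows that $N(y)$ contains $k(\min(\tau(y),1)^D+o(1))$ outliers, which completes (ii).

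If $y\in N(x)$, then (iii) follows from (i). If $x\in N(y)$, then $t(y)\le R(y)$, so $t(y)\le C_0\rho$ by (ii). For $z\in S$, smoothness gives $|\langle y-p(y),z-p(y)\rangle|\le Ct(y)|z-p(y)|^2$, whence
\[
|y-z|^2=t(y)^2+(1+o(1))|z-p(y)|^2 .
\]
More than $k$ inliers lie within $Ch$ of $p(y)$, and they are closer to $y$ than any inlier at distance more than $2Ch$ from $p(y)$. This proves (iii).

For (iv), cover $\R^D$ by finitely many cones with apex $x$ and angular diameter less than $60^\circ$. Each contains at most $k$ points $y$ with $x\in N(y)$ \citep{stone77}. This bounds the degrees and $\pi$. By (i), the edges from an inlier to other inliers have total weight $(1+o(1))k$. An outlier at distance more than $C\rho$ from $S\cup\partial Q$ has $R(y)=(1+o(1))r(y)$, as do its neighbors, so its degree is $(1+o(1))k$. There are $o(n)$ other outliers, and their edges have total weight $o(nk)$. The last assertion follows.
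\end{proof}

We write $I(z,\delta)=I\cap B(z,\delta)$, and $u_Y$ for the mean of $u$ over a set $Y$.

\begin{lemma}\label{lem:poincare}
There is $\delta_0>0$ such that, for $z\in S$, $h\le\delta\le\delta_0$ and every $u$,
\[
\|u-u_{I(z,\delta)}\|^2_{I(z,\delta)}\le C(\delta/h)^2\,\cE_{I(z,C\delta)}(u).
\]
Moreover $\|u-u_{I_i}\|_{I_i}^2\le Ch^{-2}\cE(u)$ for $1\le i\le M$.
\end{lemma}

\begin{proof}
Take a finite atlas of bi-Lipschitz charts, and cut each chart into cubic blocks of side $ch$. Each block contains a number of inliers of order $k$. If $c$ is small, any two inliers in the same block or in touching blocks are adjacent. Identifying blocks with their inliers, we deduce from Jensen's inequality and $h^d=k/n$ that, for touching blocks $P$ and $P'$,
\begin{equation}\label{eq:blocks}
\|u-u_P\|_P^2\le C\cE_P(u),\qquad\frac kn\,(u_P-u_{P'})^2\le C\cE_{P\cup P'}(u).
\end{equation}
The set $S\cap B(z,\delta)$ lies in a cube with $O(\delta/h)$ blocks on each side, which itself lies in $B(z,C\delta)$. The Poincar\'e inequality for this discrete cube, applied to the means $u_P$, gives the first bound. For the second, cover the connected set $S_i$ by finitely many balls of radius $\delta_0/2$. If two of them meet on $S_i$, their doubles share at least $cn$ inliers, and we chain the first bound along these overlaps.
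\end{proof}

We fix a closed set $F\subseteq S$ containing at least half of the measure of each $S_i$. Unless otherwise stated, $F=S$. The good cells that meet $F$ are called \emph{retained}. We let $I'$ be the set of their inliers, and $O'$ the set of outliers above them with $t\le C_0\rho$. If $F=S$ and $d\ge2$, then $I'=I$.

The proofs of Lemmas~\ref{lem:trace}--\ref{lem:global} use Lemma~\ref{lem:poincare} only at distance $O(s)$ from $F$. Their constants therefore depend on $f$ only through a lower bound on $S$ and an upper bound on a neighborhood of $F$.

We denote by $\bar u$ the function on $S$ equal to $u_{I\cap A}$ on each cell $A$, and put
\[
\xi=\begin{cases}\mu(s/h)^d(1+\log(s/h))^2&\text{if }d\ge2,\\ \mu(s/h)^2&\text{if }d=1,\end{cases}
\qquad\Lambda=\min(\kappa,\mu/\xi).
\]
If $d\ge2$, then $\xi\le\mu+CK(\log n)^2/k\to0$, so that $\Lambda=\kappa$. If $d=1$, then $\Lambda=\min(\kappa,h^2/s^2)$.

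\begin{lemma}\label{lem:trace}
For every $u$, we have $\|u-\bar u\|_{I'}^2\le C\cE(u)/\Lambda$ and
\[
\frac1{nk}\sum_{y\in O'}\ \sum_{x\in N(y)\cap I}\big(u(x)-\bar u(p(y))\big)^2\le C\xi\,\cE(u).
\]
\end{lemma}

\begin{proof}
Put $e_A=\cE_{I(z_A,Cs)}(u)$. By bounded overlap, $\sum_Ae_A\le C\cE(u)$. The first bound follows from Lemma~\ref{lem:poincare}, since $(s/h)^2\le\xi/\mu\le1/\Lambda$.

Let $y\in O'$ be above $A$. Put $\delta_j=2^jC_1h$, let $j_*$ be the first index with $\delta_{j_*}\ge2s$, and let $m_j$ be the mean of $u$ over $I(p(y),\delta_j)$. This set has a cardinality of order $n\delta_j^d$. It contains $N(y)\cap I$ for $j=0$ and $I\cap A$ for $j=j_*$. With $m_{j_*+1}=\bar u(p(y))$, Lemma~\ref{lem:poincare} gives
\[
\frac1k\sum_{x\in N(y)\cap I}(u(x)-m_0)^2\le Ch^{-d}e_A,\qquad
|m_j-m_{j+1}|\le C\,2^{j(1-d/2)}\sqrt{h^{-d}e_A}
\]
for $0\le j\le j_*$. Therefore
\[
\frac1k\sum_{x\in N(y)\cap I}\big(u(x)-\bar u(p(y))\big)^2\le Ch^{-d}e_A\Big(\sum_{j\le j_*}2^{j(1-d/2)}\Big)^2 .
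\]
The squared sum is at most $Cs/h$ if $d=1$, and at most $C(1+\log(s/h))^2$ if $d\ge2$. At most $Cn\mu s^d$ points of $O'$ lie above $A$. We conclude by summing over $y$ and $A$.
\end{proof}

The set $Q\setminus S$ is connected if $q\ge2$. If $q=1$ it has finitely many components, and each $S_i$ borders two of them. For a component $\Omega$, let $b_\Omega$ be the mean of $u$ over the outliers of $\Omega\cap\{t\ge t_0\}$. We write $b=b(u)$ for this mean when $\Omega$ is the component containing $\partial Q$.

\begin{lemma}\label{lem:background}
For every $u$ and every component $\Omega$, with $\Pi$ the set of ports in $\Omega$,
\[
\|u-b_\Omega\|^2_{O^+\cap\Omega}\le C\rho^{-2}\cE(u),\qquad
\|u-b_\Omega\|^2_{\Pi}\le C\frac\mu\kappa\,\cE(u).
\]
If $q\ge3$, then also $\|(\rho/t)(u-b)\|^2_{O^+}\le C\cE(u)$.
\end{lemma}

\begin{proof}
Tile $Q$ by cubes whose side is a small multiple of $\rho$. Consider the cubes meeting $\Omega'=\Omega\cap\{t\ge c_0\rho/2\}$, together with those that touch them. Each contains a number of outliers of order $k$. By Lemma~\ref{lem:graph}(ii), outliers in equal or touching cubes are adjacent, so~\eqref{eq:blocks} holds for these cubes. Interpolate the means $u_P$ by a partition of unity with gradients $O(1/\rho)$. Since $\eps\rho^D=k/n$, we obtain a function $w$ on $\Omega'$ such that
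\[
\int_{\Omega'}|\nabla w|^2\le C\mathcal D,\qquad
\frac1n\sum_{y\in O^+\cap\Omega}\ \sup_{P(y)}\,(u(y)-w)^2\le C\cE(u),
\]
where $\mathcal D=\cE(u)/(\eps\rho^2)$ and $P(y)$ is the cube containing $y$. Up to an additive term $C\cE(u)$, each of the three sums to be estimated is thus at most $C\eps$ times the corresponding integral of $w$.

Let $b'$ be the mean of $w$ over the fixed connected Lipschitz domain $\Omega\cap\{t>t_0\}$. On this domain, the Poincar\'e inequality gives $\int(w-b')^2\le C\mathcal D$. Multiply $w-b'$ by a fixed cutoff, equal to one for $t\le t_0$ and to zero for $t\ge2t_0$. The product $w_1$ satisfies $\int|\nabla w_1|^2\le C\mathcal D$. On a normal ray the volume element is comparable to $t^{q-1}dt$, and the Cauchy--Schwarz inequality gives
\[
w_1(t)^2\le G(t)\int_{c_0\rho/2}^{2t_0}w_1'(\varsigma)^2\varsigma^{q-1}d\varsigma,\qquad G(t)=\int_t^{2t_0}\varsigma^{1-q}d\varsigma .
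\]
The integral of $G(t)t^{q-1}$ is bounded on $(0,2t_0)$. On $(c_0\rho/2,3c_0\rho)$ it is at most $C\rho^2\mu/\kappa$, by~\eqref{eq:kappa}. For $q\ge3$ we also have Hardy's inequality $\int w_1^2t^{q-3}dt\le4(q-2)^{-2}\int w_1'^2t^{q-1}dt$ on $(c_0\rho/2,2t_0)$. Integrating over the rays proves the three bounds with $b'$ in place of $b_\Omega$.

The first of these bounds gives $(b_\Omega-b')^2\le C\mathcal D$. Replacing $b'$ by $b_\Omega$ therefore costs at most $C\eps\mathcal D$, $C\mu\mathcal D$ and $C\eps\rho^2\mathcal D$ respectively. By~\eqref{eq:rel}, these terms are within the stated bounds.
\end{proof}

\begin{lemma}\label{lem:global}
For every $u$,
\begin{equation}\label{eq:global}
\|u-b\|_{I'}^2+\eps^{-1}\|u-b\|_{O^+}^2\le C\cE(u)/\Lambda .
\end{equation}
If $d\ge2$ and $F=S$, then $O^+$ may be replaced by $O$. If in addition $q\ge3$, then
\begin{equation}\label{eq:hardy}
\Big\|\frac{u-b}{1+t/\rho}\Big\|_O^2\le C\cE(u),\qquad\text{and hence}\qquad\|u-b\|_O^2\le C\rho^{-2}\cE(u).
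\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ border $S_i$, and let $y\in\Omega$ be a port above a retained cell of $S_i$. Since $|N(y)\cap I|\ge k/2$,
\begin{multline*}
(\bar u(p(y))-b_\Omega)^2\le3(u(y)-b_\Omega)^2\\
+\frac6k\sum_{x\in N(y)\cap I}\Big[(\bar u(p(y))-u(x))^2+(u(x)-u(y))^2\Big].
\end{multline*}
At least $c\mu|I\cap A|$ such ports lie above each retained cell $A\subset S_i$. Summing over them and using Lemmas~\ref{lem:trace} and~\ref{lem:background}, we get
\[
\mu\|\bar u-b_\Omega\|^2_{I'\cap S_i}\le C(\mu/\kappa+\xi+1)\,\cE(u)\le C\mu\,\cE(u)/\Lambda .
\]
As $|I'\cap S_i|\ge cn$, two components bordering the same $S_i$ satisfy $(b_\Omega-b_{\Omega'})^2\le C\cE(u)/\Lambda$. Since $Q$ is connected, the same bound holds for any two components. Lemmas~\ref{lem:trace} and~\ref{lem:background} now give~\eqref{eq:global}, because $\rho^{-2}\le\eps/\Lambda$.

Let $d\ge2$ and $F=S$. An outlier $y\notin O^+$ also has $|N(y)\cap I|\ge k/2$. We pass from $u(y)$ to $b$ through $u(x)$ and $\bar u(p(y))$, as above. At most $C\mu|I\cap A|$ such outliers lie above a cell $A$, so
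\[
\|u-b\|^2_{O\setminus O^+}\le C(1+\xi)\cE(u)+C\mu\|\bar u-b\|_I^2\le C\frac\mu\kappa\,\cE(u).
\]
The remaining assertions follow, since $\mu\le\eps$, and $\mu=\kappa$ when $q\ge3$.
\end{proof}

We turn to upper bounds. If $\Psi_1,\dots,\Psi_j$ are nonzero and have disjoint supports, the min-max principle gives
\begin{equation}\label{eq:minmax}
\lambda_j\le j\max_i\ \cE(\Psi_i)/\langle\Psi_i,\Psi_i\rangle_\pi .
\end{equation}
Let $\chi$ be the continuous function on $[0,\infty)$ defined as follows. If $q=1$, then $\chi=1$. If $q=2$, then $\chi=1$ on $[0,\rho]$, $\chi=0$ on $[\sqrt\rho,\infty)$, and $\chi$ is affine in $\log t$ in between. If $q\ge3$, then $\chi=1$ on $[0,\rho]$, $\chi=0$ on $[2\rho,\infty)$, and $\chi$ is affine in between.

\begin{lemma}\label{lem:test}
(i) Let $\zeta$ be a fixed smooth function on $\R^D$ and $\Psi_\zeta=\zeta\,\chi(t)$. Then
\[
\cE(\Psi_\zeta)\le Ch^2\Big(\int_S|\nabla\zeta|^2f^{1-2/d}+o(1)\Big)+C\kappa\Big(\int_S\zeta^2+\int_Q|\nabla\zeta|^2+o(1)\Big),
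\]
where $C$ depends neither on $f$ nor on $\zeta$. The first term is absent if $\nabla\zeta=0$ near $S$.

(ii) If $d=1$ and $h^2/s^2=O(\kappa)$, then $\lambda_M=o(\Lambda)$.
\end{lemma}

\begin{proof}
We have $\cE(\Psi_\zeta)\le n^{-1}\sum_xR(x)^2\sup_{B(x,R(x))}|\nabla\Psi_\zeta|^2$. By Lemma~\ref{lem:graph}(i), the inliers contribute the first term. Counting the outliers in cubes of side of order $\rho$, we bound their contribution by
\[
C\eps\rho^2\int_Q\ \sup_{B(y,C\rho)}|\nabla\Psi_\zeta|^2\,dy .
\]
If $q=1$, the integral is $\int_Q|\nabla\zeta|^2+o(1)$. If $q=2$, the integrand vanishes for $t>2\sqrt\rho$, and is otherwise at most $C(\zeta(p(y))^2+o(1))((t+\rho)\log(1/\rho))^{-2}+O(1)$. If $q\ge3$, it vanishes for $t>C\rho$, and is otherwise at most $C\rho^{-2}(\zeta(p(y))^2+o(1))$. Integration in normal coordinates gives (i).

In (ii), $\kappa\to0$ forces $s\gg h$. Hence $s=\ell K$, and the $M$ empty arcs have length $L=cKs\gg h$. On the inliers of the middle half of each arc take a tent function of height one, and extend it by zero to $\Xn$. By Lemma~\ref{lem:graph}(iii), its support is adjacent to no outlier. Its energy is at most $CL(h/L)^2$ and its squared norm is at least $cL$. By~\eqref{eq:minmax}, $\lambda_M\le Ch^2/(Ks)^2=o(\Lambda)$.
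\end{proof}

The next two lemmas identify the escape rate exactly when $d\ge2$ and $q\ge3$. We first describe the graph near a flat cluster $\R^d\times\{0\}$, in units of $r$. For $z,z'\in\R^q$, let $\alpha_-\le\alpha_+$ be the numbers $\min(|z|,1)$ and $\min(|z'|,1)$ in increasing order. The \emph{flat weight} between $(0,z)$ and $(x,z')$ is $1$ if their distance is at most $\alpha_-$, $\theta$ if it lies in $(\alpha_-,\alpha_+]$, and $0$ otherwise. Its integral with respect to $dx/\omega_D$ is
\[
J(z,z')=\frac{\omega_d}{\omega_D}\Big[(1-\theta)(\alpha_-^2-|z-z'|^2)_+^{d/2}+\theta(\alpha_+^2-|z-z'|^2)_+^{d/2}\Big].
\]
This kernel is symmetric, bounded and continuous. It vanishes for $|z-z'|\ge1$ and is positive for $|z-z'|<\min(|z|,1)$. We put $a(z)=\theta(1-|z|^D)_+$ and
\[
\cL\phi(z)=\int_{\R^q}J(z,z')(\phi(z)-\phi(z'))\,dz'+a(z)\phi(z).
\]
Radial functions on $\R^q$ are identified with functions of $|z|$.

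\begin{lemma}\label{lem:cell}
Let $q\ge3$. For every $\eta>0$ there is a radial, continuous, compactly supported function $\phi$ such that $\int(1+|z|)^2(\cL\phi-a)^2\,dz\le\eta^2$.
\end{lemma}

\begin{proof}
We show that $\cL(C_c(\R^q))$ is dense in $L^2((1+|z|)^2dz)$. By duality and the symmetry of $J$, it suffices to show that $w=0$ whenever $w/(1+|z|)\in L^2$ and $\cL w=0$. Let $\varphi$ be $1/T$-Lipschitz, equal to one for $|z|\le T$ and to zero for $|z|\ge2T$. Integrating $\cL w=0$ against $\varphi^2w$ gives
\[
\frac12\iint J\,(\varphi w-\varphi'w')^2+\int a\varphi^2w^2=\frac12\iint J\,ww'(\varphi-\varphi')^2\le\frac C{T^2}\int_{T-1\le|z|\le2T+1}w^2,
\]
where a prime denotes evaluation at $z'$. The right-hand side tends to zero as $T\to\infty$. Hence $w(z)=w(z')$ for almost all pairs with $J(z,z')>0$. Since $\R^q\setminus\{0\}$ is connected, $w$ is almost everywhere constant, and $\int aw^2=0$ gives $w=0$. Finally, $\cL$ commutes with rotations and $a$ is radial, so we may average $\phi$ over rotations.
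\end{proof}

Let $d\ge2$ and $q\ge3$. For a continuous function $\psi$ on $S$, let $H\psi$ minimize $\cE$ among the functions equal to $\psi$ on $I$ and to zero on the outliers with $t\ge t_0$. The graph is connected by Lemma~\ref{lem:global}, so $H\psi$ is unique and linear in $\psi$. Truncation does not increase $\cE$, so $|H\psi|\le\max|\psi|$ and $H1\ge0$. Note that $b(H\psi)=0$.

\begin{lemma}\label{lem:flux}
Let $d\ge2$ and $q\ge3$. There is $\beta>0$, depending only on $d$, $D$ and $\theta$, such that for every continuous $\psi$, uniformly in $u$,
\begin{equation}\label{eq:flux}
\cE(u,H\psi)=\cE_I(u,\psi)+\frac{\beta\kappa}{|I|}\sum_{x\in I}V(x)\psi(x)\big(u(x)-b(u)\big)+o\big(\sqrt{\kappa\,\cE(u)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Here $\kappa=\mu$. Adding a constant to $u$, we may assume that $b(u)=0$. Fix $\eta>0$ and take $\phi$ from Lemma~\ref{lem:cell}. Let $\Psi=\psi$ on $I$, let $\Psi(y)=\psi(p(y))\phi(\tau(y))$ for the outliers with $t<t_0$, and let $\Psi=0$ elsewhere. In this proof the constants $C$ do not depend on $\eta$, but the terms $o(\cdot)$ may.

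\emph{Decomposition.} For $x\in I$ and $y\in O$, we have $W_{xy}=\theta\1\{x\in N(y)\}$ unless $t(y)\le C_1h$. There are $o(n\kappa)$ such outliers, each of degree $O(k)$. By the Cauchy--Schwarz inequality, using this formula for them too changes $\cE(u,\Psi)$ by $o(\sqrt{\kappa\cE(u)})$. Up to this error, $\cE(u,\Psi)-\cE_I(u,\psi)$ equals $\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\frac1n\sum_{y\in O}u(y)\Phi(y),\qquad
\Sigma_2=\frac\theta{nk}\sum_{y\in O}\ \sum_{x\in N(y)\cap I}u(x)(\psi(x)-\Psi(y)),
\]
and
\[
\Phi(y)=\frac1k\sum_{y'\in O}W_{yy'}(\Psi(y)-\Psi(y'))+\frac\theta k\sum_{x\in N(y)\cap I}(\Psi(y)-\psi(x)).
\]

\emph{The term $\Sigma_1$.} Since $\phi$ has compact support, $\Phi(y)=0$ unless $t(y)=O(\rho)$. For such a $y$, take $p(y)$ as origin and $r(p(y))$ as unit of length, with tangent and normal coordinates. Then $y=(0,z)$ with $|z|=\tau(y)$. An outlier $y'=(x,z')$ at bounded distance has $\tau(y')=|z'|+o(1)$. By Lemma~\ref{lem:graph}(ii), $W_{yy'}$ equals the flat weight, except when $|y-y'|$ is within $o(1)$ of $\min(|z|,1)$ or of $\min(|z'|,1)$. For every $z$, equality in these conditions defines a null set, so the exceptional set has volume $o(1)$, uniformly for bounded $z$. The measure $k^{-1}\sum_{y'\in O}\delta_{y'}$ converges locally to $\omega_D^{-1}$ times the Lebesgue measure, by the counts in small cubes. Using Lemma~\ref{lem:graph}(ii)--(iii) for the sum over $x$, we obtain uniformly
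\[
\Phi(y)=\psi(p(y))\,(\cL\phi-a)(\tau(y))+o(1).
\]
Hence $\|(1+t/\rho)\Phi\|_O^2\le\kappa(C\eta^2+o(1))$. By~\eqref{eq:hardy},
\[
|\Sigma_1|\le(C\eta+o(1))\sqrt{\kappa\cE(u)} .
\]

\emph{The term $\Sigma_2$.} This sum has $O(nk\kappa)$ terms. By Lemma~\ref{lem:trace}, replacing $u(x)$ by $\bar u(p(y))$ changes it by $O(\sqrt{\xi\kappa\cE(u)})$, and $\xi\to0$. Moreover
\[
\frac\theta k\sum_{x\in N(y)\cap I}(\psi(x)-\Psi(y))=\psi(p(y))\,a(\tau(y))\,(1-\phi(\tau(y)))+o(1).
\]
We sum this over the points of $O'$ above a cell $A$ and divide by $n$. By the counts above cells, the result is
\[
\eps\,g(z_A)\,r(z_A)^q\,\cH^d(A)\Big(\psi(z_A)\int_{\R^q}a(1-\phi)+o(1)\Big).
\]
Now $\eps gr^q=\kappa\,\omega_D^{-q/D}g^{d/D}$ and $f(z_A)\cH^d(A)=(1+o(1))|I\cap A|/|I|$. With $\beta_\eta=\omega_D^{-q/D}\int a(1-\phi)$, we get
\[
\Sigma_2=\frac{\beta_\eta\kappa}{|I|}\sum_{x\in I}V(x)\psi(x)u(x)+o(\kappa\|u\|_I)+o\big(\sqrt{\kappa\cE(u)}\big),
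\]
and $\kappa\|u\|_I\le C\sqrt{\kappa\cE(u)}$ by~\eqref{eq:global}. We have thus proved~\eqref{eq:flux} with $\Psi$ in place of $H\psi$, with $\beta_\eta$ in place of $\beta$, and with an error at most $(C\eta+o(1))\sqrt{\kappa\cE(u)}$.

\emph{Conclusion.} The function $w=\Psi-H\psi$ vanishes on $I$ and on $\{t\ge t_0\}$, so $\cE(w,H\psi)=0$. The formula just proved, with $u=w$, gives
\[
\cE(w)=\cE(w,\Psi)\le(C\eta+o(1))\sqrt{\kappa\cE(w)} .
\]
We may therefore replace $\Psi$ by $H\psi$, with an error of the same size. Now take $\psi=1$ and $u=H1$. The ratio $\cE(H1)/\kappa$ is bounded below by~\eqref{eq:global} and above by Lemma~\ref{lem:test}(i). Hence
\[
\Big|\frac{\cE(H1)}\kappa-\beta_\eta\int_Sg^{d/D}\Big|\le C\eta+o(1).
\]
This shows that $\beta_\eta$ has a positive limit $\beta$ as $\eta\to0$. Since $\eta$ is arbitrary, \eqref{eq:flux} follows.
\end{proof}

The last lemma relates the eigenvectors to the $M$-means step. An eigenvector $v$ is called \emph{$B$-spread} if it has $\pi$-mean zero, $\|v\|_1=1$, and
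\[
\|v\1_{\{|v|>T\}}\|_1\le B/T\qquad\text{for all }T>0 .
\]
Let $\lambda$ be its eigenvalue and $v^T=\max(-T,\min(v,T))$. Then
\begin{equation}\label{eq:trunc}
\cE(|v^T|)\le\cE(v^T)\le\cE(v,v^T)=\lambda\langle v,v^T\rangle_\pi\le C\lambda T .
\end{equation}

\begin{lemma}\label{lem:means}
(i) If all groups $\cX_l$ have at least $\eta n$ points, then $u_j/\|u_j\|_1$ is $(4M^2/\eta)$-spread for some $2\le j\le M$. If $j\ge2$ and $\|u_j\|_1\ge\eta$, then $u_j/\|u_j\|_1$ is $(C/\eta^2)$-spread.

(ii) Let $E=\Xn\setminus(I'\cup O^+)$. If there is a $B$-spread eigenvector with eigenvalue $\lambda$, then for all $T>0$,
\begin{equation}\label{eq:spread}
c_*\le\frac BT+\frac{2T|E|}n+C\sqrt{\frac{T\lambda}\Lambda},
\end{equation}
where $c_*>0$ depends only on $D$ and $\theta$.
\end{lemma}

\begin{proof}
The optimal partition maximizes $\Gamma=n^{-1}\sum_l|\cX_l|\,|\overline U_l|^2$ among the partitions into at most $M$ groups. Let $j\in\{2,\dots,M\}$ maximize $\|u_j\|_1$. If all groups have at least $\eta n$ points, then
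\[
\Gamma\le\eta^{-1}\big\||U|\big\|_1^2\le\eta^{-1}M^2\|u_j\|_1^2 .
\]
Put $v=u_j/\|u_j\|_1$. For the partition into $\{v>T\}$ and its complement, the same criterion is at least $T^2\|u_j\|_1^2\,|\{v>T\}|/n$. Arguing likewise with $-v$, we get $|\{|v|>T\}|/n\le2M^2/(\eta T^2)$. Integrating this tail proves the first assertion. The second follows from $|v|\1_{\{|v|>T\}}\le v^2/T$.

For (ii), let $b=b(v^T)$, so that $|b|\le T$. By~\eqref{eq:global} and~\eqref{eq:trunc}, $\|v-b\|_1$ is at most the right-hand side of~\eqref{eq:spread}. Since $v$ has $\pi$-mean zero, Lemma~\ref{lem:graph}(iv) gives $|b|\le C\|v-b\|_1$. Hence $1=\|v\|_1\le(1+C)\|v-b\|_1$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:threshold}}]
We begin with (iii). The lower bound on $\lambda_2$ follows from Lemma~\ref{lem:global}. Take smooth functions $\zeta_1,\dots,\zeta_M$ with disjoint supports, with $\zeta_i=1$ near $S_i$. Lemma~\ref{lem:test}(i) and~\eqref{eq:minmax} give $\lambda_M\le C\kappa$. If $h^2=O(\kappa)$, any $j$ disjoint bumps centered on $S$ give $\lambda_j\le C_j\kappa$.

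\medskip
\emph{Proof of (i).} Since $\kappa=o(h^2)$, we have $d\ge3$. If $\eps_0>0$, we also have $q\ge3$, as noted after~\eqref{eq:ratio}. Put $I_0=O$, $m_0=\eps_0$, and $m_i=(1-\eps_0)\gamma_i$ for $i\ge1$. Let $\mathcal I=\{i:m_i>0\}$, whose cardinality $M'$ is $M$ or $M+1$.

We have $\lambda_{M'}\le C\kappa$. For $M'=M+1$, this follows by using the span of $1,\Psi_{\zeta_1},\dots,\Psi_{\zeta_M}$, because $\|\Psi_{\zeta_i}-\1_{I_i}\|_{\Xn}\to0$ and $m_0>0$.

Let $j\le M'$. Lemma~\ref{lem:poincare} shows that the variance of $u_j$ on each cluster tends to zero. By~\eqref{eq:global}, $b(u_j)$ is bounded. Furthermore $\|u_j-b(u_j)\|_O\to0$, by Lemma~\ref{lem:global} if $\eps_0=0$, and by~\eqref{eq:hardy} if $\eps_0>0$. Along a subsequence, there are therefore numbers $e_j(i)$ such that
\begin{equation}\label{eq:piecewise}
\Big\|u_j-\sum_{i\in\mathcal I}e_j(i)\1_{I_i}\Big\|_{\Xn}\to0 .
\end{equation}
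By Lemma~\ref{lem:graph}(iv), the vectors $e_1=1,e_2,\dots,e_{M'}$ form an orthonormal basis of $\R^{\mathcal I}$ for the weights $m_i$.

Put $Z_i=(e_2(i),\dots,e_M(i))$. Let $\Delta^*$ be the optimal $M$-means cost of the points $Z_i$ with weights $m_i$. An assignment that gives the same center to $i$ and $i'$ costs at least
\[
\Delta_{ii'}=\frac{m_im_{i'}}{m_i+m_{i'}}|Z_i-Z_{i'}|^2 .
\]
We claim that
\begin{equation}\label{eq:merge}
\Delta_{ii'}>\Delta^*\qquad\text{for }1\le i\ne i'\le M .
\end{equation}
If $\eps_0=0$, then $\Delta^*=0$, while the completeness of the basis gives $\Delta_{ii'}=1$.

Let $\eps_0>0$. We test the eigenvalue equation of $u_j$ against $H\1_{S_i}$. No edge joins two clusters, so $\cE_I(u_j,\1_{S_i})=0$. Also $\cE(H\1_{S_i})\le\cE(\Psi_{\zeta_i})\le C\kappa$, so $\|H\1_{S_i}\|_O\to0$ by~\eqref{eq:hardy}. Along a subsequence $\lambda_j/\kappa\to\nu_j$, and Lemma~\ref{lem:flux} gives
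\[
\beta_i\,(e_j(i)-e_j(0))=\nu_jm_ie_j(i)\quad(1\le i\le M),\qquad\beta_i=\beta\int_{S_i}g^{d/D}>0 .
\]
For $j\ge2$, summing over $i$ and using $\sum_{i\ge0}m_ie_j(i)=0$ yields $\sum_{i\ge1}\beta_i(e_j(0)-e_j(i))=\nu_jm_0e_j(0)$. Thus the $e_j$ are all the eigenvectors, in increasing order, of the form $\sum_{i\ge1}\beta_i(e(i)-e(0))^2$. In particular $e=e_{M+1}$ maximizes this form on the unit sphere.

The vector $(|e(0)|,-|e(1)|,\dots,-|e(M)|)$ is then also a maximizer, and so it is orthogonal to the constants. Hence $m_0|e(0)|=\sum_{i\ge1}m_i|e(i)|>0$. Since $e$ is itself orthogonal to the constants, every $e(i)$ with $i\ge1$ is zero or has the sign opposite to that of $e(0)$. The completeness of the basis gives
\[
\Delta_{ii'}=1-\frac{m_im_{i'}}{m_i+m_{i'}}(e(i)-e(i'))^2 .
\]
Let $i,i'\ge1$, with $|e(i)|\ge|e(i')|$. Then $\Delta_{ii'}\ge1-m_ie(i)^2$. On the other hand,
\[
1-\Delta_{0i}=\frac{m_0m_i}{m_0+m_i}\big(|e(0)|+|e(i)|\big)^2>m_ie(i)^2 .
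\]
This is clear if $e(i)=0$, and otherwise it follows from $|e(0)|\ge m_i|e(i)|/m_0$. Hence $\Delta^*\le\Delta_{0i}<\Delta_{ii'}$, which proves~\eqref{eq:merge}.

Let $P_{il}=|I_i\cap\cX_l|/|I_i|$. By~\eqref{eq:piecewise} and the optimality of the groups,
\[
\sum_{i\in\mathcal I}\sum_{l=1}^Mm_iP_{il}\,|Z_i-\overline U_l|^2\le\Delta^*+o(1).
\]
The left-hand side is the expected cost of assigning each $i$ independently to the center $\overline U_l$ with probability $P_{il}$. Every assignment costs at least $\Delta^*$, so~\eqref{eq:merge} implies $\sum_lP_{il}P_{i'l}\to0$ for $1\le i\ne i'\le M$. Any limit of $(P_{il})_{1\le i,l\le M}$ is thus a stochastic matrix whose rows have disjoint supports, that is, a permutation matrix. Hence $L_n\to0$.

\medskip
\emph{Proof of (ii).} Let $B=4M^2/\eta$. Choose $T$ with $B/T\le c_*/4$, and then $\sigma\in(0,\frac12\min(\eta,1)]$ with $4T\sigma\le c_*/4$. Take disjoint open balls $B_1,\dots,B_M$ centered on $S_1$. We choose them so small that their union has $f$-mass at most $\sigma$, and that $F=S\setminus\bigcup_jB_j$ contains at least half of the measure of each $S_i$.

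Let $\alpha>0$. There are functions $\zeta_j\in C_c^\infty(B_j)$, equal to one near the center of $B_j$, such that
\[
\int_S\zeta_j^2+\int_Q|\nabla\zeta_j|^2+\1_{\{d\ge3\}}\int_S|\nabla\zeta_j|^2\le\alpha .
\]
Indeed, one can shrink a fixed bump if $D\ge3$, and use a logarithmic cutoff if $D=2$. Let $f_j$ be a continuous probability density on $S$, supported in the interior of $\{\zeta_j=1\}$, and put
\[
\tilde f=(1-\sigma)f+\frac\sigma M\sum_{j=1}^Mf_j .
\]
Then $\int_S|\tilde f-f|\le\eta$ and $\tilde f\ge f/2$. Moreover $\tilde f=(1-\sigma)f$ near $F$ and wherever some $\nabla\zeta_j$ is nonzero. We now sample from $\tilde f$. By these properties, the constants $C$ below do not depend on $\alpha$.

We have $\langle\Psi_{\zeta_j},\Psi_{\zeta_j}\rangle_\pi\ge c\sigma$. Also $h^2=O(\kappa)$, and $h^2=o(\kappa)$ if $d\le2$. Lemma~\ref{lem:test}(i) and~\eqref{eq:minmax} give $\lambda_M\le(C\alpha/\sigma+o(1))\kappa$. Along the indices $n$ for which $\Lambda<\kappa$, we have $d=1$, and Lemma~\ref{lem:test}(ii) applies. In all cases,
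\[
\lambda_M/\Lambda\le C\alpha/\sigma+o(1).
\]
The set $E$ of Lemma~\ref{lem:means} consists of inliers of the balls $B_j$, inliers of cells that are not good, and outliers with $t<c_0\rho$. Hence $|E|/n\le2\sigma+o(1)$. If all groups had at least $\eta n$ points, Lemma~\ref{lem:means} would give
\[
c_*\le\frac{c_*}2+C\sqrt{T\alpha/\sigma}+o(1).
\]
For $\alpha$ small enough, this is false for all large $n$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:collapse}}]
By Lemma~\ref{lem:means}(i), it suffices to fix $B$ and to rule out a sequence of $B$-spread eigenvectors $v$ with eigenvalues $\lambda\le\lambda_M$.

\medskip
\emph{Case (b).} Here $\mu=h/\rho=\eps^{1/D}(k/n)^{1-1/D}\le(k/n)^{2/3}$, so that $\mu k^2\le1$. Since $q\ge2$ and $K^2\ge\log(1/\rho)$,
\[
\frac{h^2}{s^2}\le\frac{h^2}{\ell^2K^2}=\frac{\mu^2k^2}{K^2}\le\frac\mu{\log(1/\rho)}\le\kappa .
\]
Lemma~\ref{lem:test}(ii) gives $\lambda=o(\Lambda)$, and $|E|=o(n)$ when $F=S$. Letting $n\to\infty$ and then $T\to\infty$ in~\eqref{eq:spread} gives a contradiction.

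\medskip
\emph{Case (a).} For a Lipschitz function $\psi$ on $S$ we have $\cE_I(\psi)\le Ch^2=o(\kappa)$. The term $\cE_I(u,\psi)$ in~\eqref{eq:flux} can therefore be absorbed in the error. Taking $u=H\psi$ gives
\[
\cE(H\psi)=\kappa\Big(\beta\int_SV\psi^2f+o(1)\Big).
\]
By~\eqref{eq:hardy}, $\|H\psi\|_O\to0$, so $\langle H\psi,H\psi\rangle_\pi\to(1-\eps_0)\int_S\psi^2f$. We apply the min-max principle to an $M$-dimensional space of functions $\psi$ supported where $V$ is arbitrarily close to its minimum. Along a subsequence, this gives
\[
\frac{(1-\eps)\lambda}{\beta\kappa}\to\nu\le\min V .
\]
By assumption, $V>\nu$ almost everywhere on $S$.

We next derive equations for the truncations of $v$. Let $\cA$ be the graph Laplacian, defined by $\cE(u,\cdot)=\langle\cA u,\cdot\rangle_\pi$. By convexity,
\[
\cA|v|\le\lambda|v|,\qquad\cA(v-T)_+\le\lambda v\1_{\{v>T\}} .
\]
The function $\cA(v-T)_+$ has $\pi$-mean zero, so its norm in $L^1(\pi)$ is at most $C\lambda B/T$. The same holds for $-v$. We have $v^T=v-(v-T)_++(-v-T)_+$ and $|v^T|=|v|-(v-T)_+-(-v-T)_+$. Since $|H\psi|\le\max|\psi|$ and $H1\ge0$, it follows that
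\begin{equation}\label{eq:weak}
\begin{aligned}
\cE(v^T,H\psi)&=\lambda\langle v^T,H\psi\rangle_\pi+O(\kappa/T),\\
\cE(|v^T|,H1)&\le\lambda\langle|v^T|,H1\rangle_\pi+O(\kappa/T),
\end{aligned}
\end{equation}
with constants independent of $n$ and $T$.

We pass to a further subsequence along which $b(v^T)\to b_T$ for every integer $T\ge1$, and along which the measures $|I|^{-1}\sum_{x\in I}v(x)\delta_x$ and $|I|^{-1}\sum_{x\in I}|v(x)|\delta_x$ converge weakly. Since $v$ is spread, the limits are absolutely continuous. We write their densities as $v_\infty f$ and $w_\infty f$, with $w_\infty\ge0$. By~\eqref{eq:hardy} and~\eqref{eq:trunc},
\begin{equation}\label{eq:flat}
\frac1{|O|}\sum_{y\in O}\big(v^T(y)-b(v^T)\big)^2\le\frac{C\kappa T}{\eps\rho^2}=CT\rho^{q-2}\to0 .
\end{equation}
In particular $b(|v^T|)\to|b_T|$. We now apply Lemma~\ref{lem:flux} to the left-hand sides of~\eqref{eq:weak}. By~\eqref{eq:trunc}, the errors are $o(\kappa)$ for fixed $T$. Dividing by $\beta\kappa$ and letting $n\to\infty$, we obtain
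\begin{align*}
\int_SV\psi\,(v_\infty-b_T)f&=\nu\int_S\psi\,v_\infty f+O(1/T),\\
\int_SV(w_\infty-|b_T|)f&\le\nu\int_Sw_\infty f+O(1/T).
\end{align*}
The first relation, with $\psi=1$, shows that $b_T$ has a limit $b_\infty$ as $T\to\infty$. Hence
\begin{equation}\label{eq:limit}
(V-\nu)v_\infty=b_\infty V\quad\text{a.e.},\qquad\int_S(V-\nu)w_\infty f\le|b_\infty|\int_SVf .
\end{equation}
Recall that $v$ has $\pi$-mean zero and that $\|v\|_1=1$. By~\eqref{eq:flat} and Lemma~\ref{lem:graph}(iv), these two relations become
\[
(1-\eps_0)\int_Sv_\infty f+\eps_0b_\infty=0,\qquad(1-\eps_0)\int_Sw_\infty f+\eps_0|b_\infty|=1 .
\]
If $b_\infty\ne0$, then~\eqref{eq:limit} shows that $v_\infty$ has the strict sign of $b_\infty$ almost everywhere, which contradicts the first identity. So $b_\infty=0$. Then~\eqref{eq:limit} forces $w_\infty=0$, which contradicts the second identity.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:directed}}]
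Put $h_i=(k/(n(1-\eps)))^{1/d_i}$ and $\bar h=n^{-1/D-\alpha/d}$. Then $h_i\le\bar h\ll\rho$ and $n\bar h^D=n^{-\alpha D/d}$. We work on the event~\eqref{eq:vc}.

For $x\in I_i$ we have $ch_i\le R(x)\le Ch_i$, and every ball of radius $ch_i/4$ centered on $S_i$ contains a point of $I_i$. Since $S_i$ is connected, $I_i$ is strongly connected. Moreover every sample point satisfies
\begin{equation}\label{eq:step}
R(y)\le t(y)+C\bar h .
\end{equation}

We show that every outlier has a directed path to an inlier. Let $y$ be an outlier with $N(y)\subseteq O$. Then $R(y)\ge c\rho$, so $t(y)\ge c\rho/2$ by~\eqref{eq:step}. Move from $y$ a distance $c\rho/2$ towards a nearest point of $S$. The point reached lies in $Q$, and the ball of radius $c\rho/4$ around it contains an outlier. This outlier belongs to $N(y)$ and is closer to $S$ than $y$ by at least $c\rho/4$. By iteration we reach an inlier. Consequently, every sink contains an inlier, and hence a whole cluster.

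It remains to exclude paths between different clusters. By~\eqref{eq:step}, the first $m$ steps of a path starting at an inlier $x$ stay within distance $C2^m\bar h$ of $x$. The probability that some $m$ outliers lie in a common ball of this radius is at most $n(C_mn\bar h^D)^{m-1}$, which is $O(n^{-B})$ for a large fixed $m$. Outside this event, a simple path from $x$ cannot begin with $m$ outliers in a row. Its next inlier is thus within distance $C2^m\bar h=o(1)$ of $x$, and belongs to the same cluster.

From each $I_i$ one can reach a sink. This sink contains a cluster, which can only be $I_i$. There are therefore exactly $M$ sinks, one for each cluster.
\end{proof}

\end{document}
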